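# The exact speed of two augmented Lagrangian algorithms on a non-Lipschitz Dirichlet problem in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan and Glowinski observed that their algorithm ALG2, now called ADMM, can slow down on $-\Delta u+\phi(u)=f$ when $\phi(t)=\operatorname{sgn}(t)|t|^\ell$, $0<\ell<1$. We determine the law of this slowing down for the undiscretized iteration in a plane domain, with multiplier step equal to the penalty parameter.

If $\phi'(u)\in L^s$ for some $s>1$, the maximum error of the nonlinear iterate has exact order $n^{-1/(1-\ell)}$ for generic continuous starting data. If $u$ changes sign and vanishes transversally, the error of the linear iterate is generically asymptotic to $n^{-(1+\ell)/(1-\ell)}$ times a single layer potential on the nodal curves. For the test problem of Chan and Glowinski an additional factor $\log n$ appears. The same laws hold when the augmented Lagrangian subproblems are solved exactly. However, under the above integrability condition, resetting the multiplier of ALG2 at sufficiently long fixed intervals gives linear convergence.

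## 1. – INTRODUCTION

This paper concerns the iterative solution of

$$Au+\phi(u)=f\ \text{ in }\Omega,\qquad u|_\Gamma=0,\tag{1.1}$$

in which

- $\Omega$ is a plane domain and $A$ is a second order elliptic operator, not necessarily symmetric,
- $\phi(t)=\operatorname{sgn}(t)|t|^\ell$ with $0<\ell<1$,
- $f\in L^2(\Omega)$.

CHAN-GLOWINSKI [1, Sec. 6] tested two penalty-duality algorithms, ALG1 and ALG2, on such a problem. Each produces an iterate $u^n$ from a pointwise nonlinear equation and an iterate $p^n$ from a linear elliptic equation. They report that ALG2 converges sublinearly from one starting guess and linearly from another, and that the largest errors lie near the zeros of the solution.

On a fixed mesh ALG2 always satisfies a linear convergence bound, but this bound degenerates under refinement. We therefore ask: *at what speed, and with what shape of error, does the algorithm converge once the mesh size has gone to zero?*

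In Section 2 we formulate this limiting iteration and two hypotheses on the zero set of $u$. The first is an integrability condition on $\phi'(u)$.

In Section 3 we show, under that condition, that $u^n-u$ is $O(n^{-1/(1-\ell)})$ in a thin layer around the zero set, and of smaller order elsewhere.

In Section 4 we find the profile of the layer. Under the second hypothesis we obtain the leading term of $p^n-u$, with its constant, for generic starting data. We also treat ALG1.

In Section 5 we prove, under the first hypothesis, that periodic resetting of the multiplier gives linear convergence. Section 6 is devoted to the original test problem.

Convergence of the algorithm goes back to LIONS-MERCIER [1], who also prove linear convergence when one operator is Lipschitz and strongly monotone; see GISELSSON [1] for tight constants. Neither operator in (1.1) is Lipschitz. General sublinear bounds are given by HE-YUAN [1], DAVIS-YIN [1] and NGUYEN-SUH-JIANG-MA [1], and power rates under Hölder regularity by BORWEIN-LI-TAM [1]. On (1.1), the usual energy argument reaches only half of the true exponent (Remark 3.1). We know of no earlier determination of that exponent or of the limiting error. For finite element errors and Schwarz methods for related equations, see VEXLER [1] and PARK [1].

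Two of our tools are borrowed. Conditions on the measure of level sets are familiar in bang-bang control, where they give upper bounds for proximal iterations (PÖRNER-WACHSMUTH [1]). The use of Wiener's lemma for equations with memory is classical (GRIPENBERG-LONDEN-STAFFANS [1]).

## 2. – THE PROBLEM AND THE ALGORITHM

### 2.1. Formulation of the problem

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with boundary $\Gamma$. We take

$$Av=-\nabla\cdot(a_0\nabla v)+\beta\cdot\nabla v$$

with homogeneous Dirichlet conditions, where $a_0$ is Lipschitz, $\inf a_0>0$, and $\beta$ is a constant vector. Then $A$ is coercive on $H_0^1(\Omega)$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $C_0(\Omega)$ for the continuous functions on $\bar\Omega$ vanishing on $\Gamma$.

For every $t>1$, the inverses of $A$, of $r+A$ ($r>0$) and of their adjoints map $L^t$ boundedly into a Hölder space (GILBARG-TRUDINGER [1, Theorems 8.16 and 8.29]). They therefore map $L^t$ compactly into $C_0(\Omega)$.

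By duality, $A^{-1}$ extends to a compact operator from the bounded measures on $\Omega$ into $L^q$, for every $q<\infty$. This extension takes weak-* convergent sequences to norm convergent ones. It is injective, because the range of $(A^*)^{-1}$ contains $C_c^\infty(\Omega)$.

The unique solution $u\in H_0^1(\Omega)$ of (1.1) belongs to $C_0(\Omega)$. Put

$$\Sigma=\{x\in\bar\Omega: u(x)=0\},\qquad W=\phi'(u)=\ell|u|^{\ell-1},$$

with $W=+\infty$ on $\Sigma$. We shall use the following hypotheses.

**(H1)** $W\in L^{s_0}(\Omega)$ for some $s_0>1$.

**(H2)** There are $\kappa\ge0$ and a nonzero finite positive measure $\Lambda$ on $\Sigma\cap\Omega$ such that, with $m(\delta)=\delta|\log\delta|^\kappa$,

$$\operatorname{meas}\{|u|\le\delta\}\le Cm(\delta)\qquad(0<\delta\le1/2),\tag{2.1}$$

$$\lim_{\delta\to0}\frac1{m(\delta)}\int_\Omega\chi\,F(u/\delta)\,dx=\int\chi\,d\Lambda\int_{\mathbb R}F\qquad\forall\chi\in C_c(\Omega),\ F\in C_c(\mathbb R).\tag{2.2}$$

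Condition (2.1) implies (H1) for every $1<s_0<1/(1-\ell)$. By approximation from above and below, (2.2) extends to piecewise continuous $F$ with compact support.

**Example 2.1:** Suppose that $\Gamma$ is $C^1$, that $u\in C^1(\bar\Omega)$ changes sign, and that $\nabla u\ne0$ on $\Sigma$. This is what we call transversal vanishing. The coarea formula gives (H2) with $\kappa=0$ and $d\Lambda=ds/|\nabla u|$ on the interior nodal curves.

### 2.2. Description of the algorithm

Fix $r>0$. With multiplier step $r$, the value recommended by Chan and Glowinski, ALG2 is defined for $n\ge1$ by

$$\begin{aligned}ru^n+\phi(u^n)&=f+rp^{n-1}-\lambda^n,\\ (r+A)p^n&=ru^n+\lambda^n,\\ \lambda^{n+1}&=\lambda^n+r(u^n-p^n).\end{aligned}\tag{2.3}$$

The *starting data* $(p^0,f-\lambda^1)$ are taken in $\mathcal D=C(\bar\Omega)^2$. We set

$$\alpha=\frac1{1-\ell},\qquad \nu=\frac{1-\ell}{\ell},\qquad \delta_n=(rn)^{-\alpha},\qquad \psi(y)=\phi^{-1}(y)=|y|^\nu y,$$

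so that $1/\nu=\alpha-1=\alpha\ell$. We also set

$$e^n=p^n-u,\qquad y^n=\phi(u^n),\qquad z^n=y^n-\phi(u),\qquad g^n=2e^n-e^{n-1}.$$

Adding the first two equations of (2.3), and using $\lambda^{n+1}=Ap^n$, we obtain for $n\ge1$

$$Ae^n+r(e^n-e^{n-1})+z^n=0,\tag{2.4}$$

$$y^{n+1}+r\psi(y^{n+1})=y^n+r(u+g^n).\tag{2.5}$$

The functions $e^n,y^n$ are continuous on $\bar\Omega$ and are determined by $(p^0,y^1)$. The passage from the starting data to $(p^0,y^1)$ is a homeomorphism of $\mathcal D$, and both it and its inverse preserve bounded sets.

**Remark 2.1 (finite elements):** Let $\Omega$ be a polygon. Discretize (2.3) by linear elements on shape regular meshes, with mass lumping in the zero order terms, and interpolate the starting data. For each fixed $n$,

$$\lim_{h\to0}\|p_h^n-u_h\|_2=\|p^n-u\|_2.\tag{2.6}$$

Indeed, $u_h\to u$ by CHAN-GLOWINSKI [1, Theorem 3.2]. The iterates converge in $L^2$ by induction on $n$, since the linear step is stable and convergent and the nonlinear step is a Lipschitz function applied at each node. Our lower bounds for $p^n-u$ therefore limit every mesh-independent $L^2$ estimate for the discrete algorithm.

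## 3. – ESTIMATES OF THE ERROR

### 3.1. Orientation. A scalar recursion

At each point, (2.5) is an implicit Euler scheme which relaxes at a rate of order $|u|^{1-\ell}$. It is slow only near $\Sigma$. We shall show that the coupling through $g^n$ is too weak to alter this slow motion.

In this section, all constants and $o(1)$ terms are uniform for starting data in a bounded subset of $\mathcal D$. Superscripts on $b$ and $\bar b$ denote powers.

By homogeneity, for $y\ne\phi(\xi)$,

$$c\big(|y-\phi(\xi)|^\nu+|\xi|^{1-\ell}\big)\le\frac{\psi(y)-\xi}{y-\phi(\xi)}\le C\big(|y-\phi(\xi)|^\nu+|\xi|^{1-\ell}\big).\tag{3.1}$$

For a bounded nonnegative sequence and $\mu>0$, we also have

$$d_{k+1}(1+cd_{k+1}^{\mu})\le d_k\ \ \forall k\quad\Longrightarrow\quad d_k\le Ck^{-1/\mu},\tag{3.2}$$

because the increments of $d_k^{-\mu}$ are bounded below by a positive constant.

**Lemma 3.1:** *Let real numbers satisfy $y^{k+1}+r\psi(y^{k+1})=y^k+r(\xi+g^k)$ for $i\le k<n$, with $\xi$ and $y^i$ in a fixed bounded set. Put $z^k=y^k-\phi(\xi)$ and*

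$$b_k=\Big(1+r\int_0^1\psi'(\phi(\xi)+\tau z^k)\,d\tau\Big)^{-1},\qquad \bar b=(1+c_1|\xi|^{1-\ell})^{-1}.$$

*For a suitable $c_1=c_1(r,\ell)>0$,*

$$z^{k+1}=b_{k+1}(z^k+rg^k),\qquad 0<b_{k+1}\le\bar b,\tag{3.3}$$

$$|z^n|\le C(n-i)^{1-\alpha}\exp\big(-c(n-i)|\xi|^{1-\ell}\big)+r\sum_{j=1}^{n-i}\bar b^{\,j}|g^{n-j}|.\tag{3.4}$$

**Proof:** The identity in (3.3) restates the recursion, and the bound follows from (3.1).

Put $\Phi(d)=d(1/\bar b+c_1d^\nu)$. Then (3.1) gives $\Phi(|z^{k+1}|)\le|z^k|+r|g^k|$. Define

$$\Phi(d_{k+1})=d_k,\quad d_i=|z^i|,\qquad d'_{k+1}=\bar b(d'_k+r|g^k|),\quad d'_i=0.$$

The function $\Phi$ is increasing and $\Phi(d+d')\ge\Phi(d)+d'/\bar b$. Hence $|z^k|\le d_k+d'_k$ by induction.

The number $d'_n$ is the last term of (3.4). To bound $d_n$, use (3.2) during the first half of the steps and $d_{k+1}\le\bar b\,d_k$ during the second half. ∎

We shall also use a *comparison principle*: the solution of the scalar recursion is nondecreasing in its initial value and in each $\xi+g^k$. From now on $b_k$ and $\bar b$ are the functions of $x$ obtained by taking $\xi=u(x)$.

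**Lemma 3.2:** *We have $\|e^n\|_\infty\le Cn^{1-\alpha}$, $\|y^n\|_\infty\le C$, and $\|z^n\|_\infty\to0$.*

**Proof:** Put $v^n=(r+A)e^n$ and $w=r(u^{n+1}-u)$. From (2.4), (2.5),

$$w+z^{n+1}=(r-A)e^n,\qquad v^{n+1}=re^n-z^{n+1}=\tfrac12(v^n+w-z^{n+1}).$$

The first identity gives

$$\|w-z^{n+1}\|_2^2=\|v^n\|_2^2-4r(Ae^n,e^n)-4(w,z^{n+1}).$$

By convexity of the squared norm,

$$\|v^{n+1}\|_2^2+2r(Ae^n,e^n)+2(w,z^{n+1})\le\|v^n\|_2^2.\tag{3.5}$$

In particular $e^n$ is bounded in $L^2$, so $(Ae^n,e^n)\ge c\|e^n\|_2^{2+\nu}$. By (3.1) and Hölder's inequality, $(w,z^{n+1})\ge c\|z^{n+1}\|_2^{2+\nu}$. The sum of these two terms is thus at least $c\|v^{n+1}\|_2^{2+\nu}$. Now (3.2) gives $\|v^n\|_2\le Cn^{1-\alpha}$, and the first assertion follows.

Comparison with constant solutions bounds $y^n$. Finally let $\epsilon=\sup_{k\ge n/2}\|g^k\|_\infty$. Compare $y^k$, for $k\ge n/2$, with the unforced recursions for $\xi=u\pm\epsilon$. By (3.4),

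$$\pm\big(y^n-\phi(u\pm\epsilon)\big)\le Cn^{1-\alpha}\exp\big(-cn|u\pm\epsilon|^{1-\ell}\big).\tag{3.6}$$

Since $\epsilon\to0$, this proves the last assertion. ∎

**Remark 3.1:** Inequality (3.5) is the usual energy estimate. Summing it from $n$ to $2n$ gives $O(n^{-(1+\ell)/(2(1-\ell))})$ for the best of these iterates in $H_0^1$, hence in $L^2$. Under (H2), the true $L^2$ exponent will be twice as large.

### 3.2. The linearized algorithm

We assume (H1) from now on. Fix $1<s<s_0$, and take $q<\infty$ so large that $1/t:=1/s+1/q<1$. Since $\exp(-X)\le CX^{-s_0}$, we have for all $c>0$ and $\mu\ge1$

$$\big\|\exp(-cj|u|^{1-\ell})\big\|_\mu\le Cj^{-s_0/\mu}.\tag{3.7}$$

Consequently $\eta_J:=\sum_{j>J}\|\bar b^{\,j}\|_s$ is finite and tends to $0$ as $J\to\infty$.

By Lemma 3.2, $b_n$ converges uniformly to $b=(1+r/W)^{-1}\le\bar b$. For $1\le J\le\infty$, define operators on complex $L^q$ by

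$$T_J(\zeta)=I+rA^{-1}\Big[1-\zeta+(2-\zeta)\sum_{j=1}^Jb^j\zeta^j\Big],\qquad|\zeta|\le1,$$

where the bracket acts by multiplication.

We use the theorem of BOCHNER-PHILLIPS [1]: if an absolutely convergent Fourier series with coefficients in a unital Banach algebra is invertible at every point, then its inverse has an absolutely convergent Fourier series. For a power series invertible on the whole closed disc, the inverse is holomorphic inside, so it is again a power series.

**Lemma 3.3:** *There is $J_0$ such that, for $J_0\le J\le\infty$,*

$$T_J(\zeta)^{-1}=\sum_{k\ge0}S_k\zeta^k,\qquad\sum_k\|S_k\|\le C,$$

*with $C$ independent of $J$. For finite $J$ the norms $\|S_k\|$ decay exponentially. Moreover $T_J(1)^{-1}\to(I+A^{-1}W)^{-1}$ as $J\to\infty$.*

**Proof:** Since $\|A^{-1}b^j\|\le C\|\bar b^{\,j}\|_s$, the coefficients of $T_\infty$ are summable. Summing the geometric series gives

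$$T_\infty(\zeta)=I+A^{-1}V_\zeta,\qquad V_\zeta=r\,\frac{W+r(1-\zeta)}{r+W(1-\zeta)}\in L^s.$$

The real part of $V_\zeta$ has the sign of

$$rW(1+|1-\zeta|^2)+(W^2+r^2)\operatorname{Re}(1-\zeta),$$

and is therefore nonnegative.

If $T_\infty(\zeta)v=0$, then $V_\zeta v\in L^t\subset H^{-1}$. Hence $v\in H_0^1$ and $Av+V_\zeta v=0$. Testing with $\bar v$ and taking real parts gives $v=0$. As $A^{-1}V_\zeta$ is compact, $T_\infty(\zeta)$ is invertible.

Thus $T_\infty$ is invertible in the Banach algebra of absolutely summable power series. In that algebra $T_J\to T_\infty$, so $T_J^{-1}$ exists for large $J$ and tends to $T_\infty^{-1}$. For finite $J$, the polynomial $T_J$ remains invertible on a slightly larger disc, which gives exponential decay. Finally $V_1=W$. ∎

We can now define the Green operator of $A+\phi'(u)$ by

$$\mathcal G=(I+A^{-1}W)^{-1}A^{-1}.$$

It is injective on bounded measures on $\Omega$, and takes weak-* convergent sequences to convergent sequences in $L^q$.

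Set $e^n=0$ for $n<0$, extend $g^n$ accordingly, and put

$$R^n=z^n-r\sum_{j=1}^Jb^jg^{n-j}.$$

By (2.4), the coefficients $H^n$ of $T_J(\zeta)\sum e^k\zeta^k$ are $H^0=(I+rA^{-1})e^0$ and $H^n=-A^{-1}R^n$ for $n\ge1$. Therefore

$$e^n=\sum_{k=0}^nS_kH^{n-k}.\tag{3.8}$$

### 3.3. Upper bounds

**Proposition 3.1:** *Assume (H1). Let $\omega_n>0$ satisfy $\omega_k\le C\omega_n$ for $n/8\le k\le n$, and suppose that for every $c>0$*

$$n^{1-\alpha}\int_\Omega\exp(-cn|u|^{1-\ell})\,dx=O(\omega_n).$$

*Then $\|e^n\|_q\le C\omega_n$.*

**Proof:** Fix a finite $J\ge J_0$ and write $B_{n,j}=b_nb_{n-1}\cdots b_{n-j+1}$. Iterating (3.3) gives, for $n>J$,

$$R^n=B_{n,J}z^{n-J}+r\sum_{j=1}^J(B_{n,j}-b^j)g^{n-j}.$$

We have $B_{n,J}\le\bar b^J$, and $B_{n,j}\to b^j$ uniformly for fixed $j$. Estimate $z^{n-J}$ by (3.4), starting from $i=\lceil(n-J)/2\rceil$. For large $n$ we obtain

$$\begin{gathered}|R^n|\le Cn^{1-\alpha}\exp(-cn|u|^{1-\ell})+\varrho^n,\\ \|\varrho^n\|_1\le C(\eta_J+o(1))\max_{n/4\le k\le n}\|e^k\|_q,\end{gathered}\tag{3.9}$$

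with $C,c$ independent of $J$.

The $H^n$ are bounded and the $S_k$ decay exponentially. The first assumption on $\omega_n$ bounds it below by a constant times a negative power of $n$. Hence (3.8) gives, in $L^q$,

$$e^n=-\sum_{k\le n/2}S_kA^{-1}R^{n-k}+o(\omega_n).\tag{3.10}$$

With $N_n=\|e^n\|_q/\omega_n$, it follows that for large $n$

$$N_n\le C+C(\eta_J+o(1))\max_{1\le k\le n}N_k.$$

Choose $J$, and then $n_1$, so that the coefficient of the maximum is at most $1/2$ for $n\ge n_1$. Then $(N_n)$ is bounded. ∎

**Theorem 3.1:** *Under (H1) there is $\gamma>0$ such that*

$$\|p^n-u\|_\infty\le Cn^{-\alpha-\gamma},\tag{3.11}$$

$$|u^n-u|\le Cn^{-\alpha}\exp(-cn|u|^{1-\ell})+Cn^{-\alpha-\gamma}\quad\text{on }\bar\Omega.\tag{3.12}$$

**Proof:** By (3.7), Proposition 3.1 applies with $\omega_n=n^{1-\alpha-s_0}$. Use (3.4) with $i=\lceil n/2\rceil$, together with Hölder's inequality and (3.7). This gives $\|z^n\|_t\le Cn^{1-\alpha-s_0/t}$. By (2.4), $\|Ae^n\|_t$ has the same bound, so (3.11) holds with $\gamma=s_0/t-1>0$.

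In (3.6) we now have $\epsilon\le Cn^{-\alpha-\gamma}$. Applying $\psi$ and the upper bound in (3.1), we obtain, with a smaller $c$,

$$\pm(u^n-u)\le\epsilon+Cn^{-\alpha}\exp(-cn|u\pm\epsilon|^{1-\ell}).$$

Since $|u\pm\epsilon|^{1-\ell}\ge|u|^{1-\ell}-\epsilon^{1-\ell}$ and $n\epsilon^{1-\ell}\le C$, (3.12) follows. ∎

## 4. – THE EXACT ASYMPTOTIC BEHAVIOUR

### 4.1. The layer around the zero set

For $\xi\in\mathbb R$ and $\tau>0$, define $M(\xi,\tau)>\phi(\xi)$ by

$$\int_{M(\xi,\tau)}^{\infty}\frac{dy}{\psi(y)-\xi}=\tau.$$

This determines a continuous function $M$, since the integral converges at infinity and diverges at $\phi(\xi)$. As $Y(0)\to+\infty$, the solution $Y(\tau)$ of

$$Y'=\xi-\psi(Y)\tag{4.1}$$

increases to $M(\xi,\tau)$, locally uniformly in $(\xi,\tau)$. We put

$$F_\ell(\xi)=M(\xi,1)-\phi(\xi),\qquad C_\ell=\int_{\mathbb R}F_\ell(\xi)\,d\xi.$$

By (3.1), $d=Y-\phi(\xi)>0$ satisfies $d'\le-cd(d^\nu+|\xi|^{1-\ell})$. Hence $0<F_\ell(\xi)\le C\exp(-c|\xi|^{1-\ell})$, and $0<C_\ell<\infty$.

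Define $c_0>0$ by $rc_0^\nu/\ell=(\alpha-1)/2$. For $L\ge1$, let $Z_n=\{x\in\bar\Omega:|u(x)|\le L\delta_n\}$.

**Lemma 4.1:** *Assume (H1) and fix $L$. Uniformly on $Z_n$,*

$$-F_\ell(-u/\delta_n)-o(1)\le z^n/\delta_n^\ell\le F_\ell(u/\delta_n)+o(1).\tag{4.2}$$

*For each $0<c\le c_0$ there is $n_0(c)$, independent of $L$ and uniform for bounded starting data, with the following property. For every fixed $i\ge n_0(c)$,*

$$z^n/\delta_n^\ell=\pm F_\ell(\pm u/\delta_n)+o(1)\tag{4.3}$$

*uniformly on $Z_n\cap\{\pm y^i>c\,i^{1-\alpha}\}$.*

**Proof:** (i) On $Z_n$ put $Y^k=y^k/\delta_n^\ell$ and $\xi=u/\delta_n$. Then (2.5) becomes

$$Y^{k+1}=Y^k+\frac1n\big(\xi+g^k/\delta_n-\psi(Y^{k+1})\big).$$

Fix $0<\tau<1$. For $\lfloor\tau n\rfloor\le k\le n$, Theorem 3.1 shows that $Y^k$ is bounded and that $g^k/\delta_n\to0$ uniformly. Since $\psi$ is locally Lipschitz, the Euler scheme converges. Thus $Y^n$ differs uniformly by $o(1)$ from the solution of (4.1) at time $1-\tau$ with initial value $Y^{\lfloor\tau n\rfloor}$.

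This solution lies between $-M(-\xi,1-\tau)$ and $M(\xi,1-\tau)$. Letting $\tau\to0$ proves (4.2).

(ii) Put $t_k=ck^{1-\alpha}$. The choice of $c_0$ gives

$$t_k-t_{k+1}-r\psi(t_{k+1})\ge\tfrac12c(\alpha-1)(k+1)^{-\alpha}.$$

By (3.11), $r\|g^k\|_\infty$ is at most half of the right-hand side for $k\ge n_0(c)$. On $Z_n$ the same is true of $r|u|$ for $k\le\tau n$, provided $\tau$ is small in terms of $L$ and $c$.

For such $k$, (2.5) shows that $y^k>t_k$ implies $y^{k+1}>t_{k+1}$. On $Z_n\cap\{y^i>t_i\}$ we therefore have, for large $n$,

$$Y^{\lfloor\tau n\rfloor}\ge c(r/\tau)^{\alpha-1}.$$

This bound tends to infinity as $\tau\to0$, so (i) gives (4.3) with the plus sign. The other sign is symmetric. ∎

**Theorem 4.1:** *Under (H1), for all starting data there is a function $\sigma:\Sigma\to\{-1,0,1\}$ such that*

$$\lim_{n\to\infty}\Big(\frac{(1-\ell)rn}{\ell}\Big)^{1/(1-\ell)}u^n(x)=\sigma(x)\qquad\forall x\in\Sigma.\tag{4.4}$$

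*Moreover, with $n_0=n_0(c_0)$,*

$$\sigma(x)=\pm1\iff\pm y^i(x)>c_0i^{1-\alpha}\ \text{ for some }i\ge n_0.\tag{4.5}$$

*If $\sigma\not\equiv0$, then $\|u^n-u\|_\infty$ has exact order $n^{-1/(1-\ell)}$.*

**Proof:** If $y^n(x)/\delta_n^\ell\to0$, take $\sigma(x)=0$. Otherwise $|y^i(x)|>c\,i^{1-\alpha}$ for some $c\le c_0$ and some $i\ge n_0(c)$. Lemma 4.1 then gives

$$y^n(x)/\delta_n^\ell\to\pm M(0,1)=\pm\nu^{-1/\nu}.$$

Applying $\psi$ proves (4.4). The same argument gives the implication from right to left in (4.5). The converse holds because $n^{\alpha-1}|y^n(x)|\to(\nu r)^{-1/\nu}>c_0$ when $\sigma(x)\ne0$. The last assertion follows from (3.12). ∎

The constant in (4.4) does not depend on $\Omega$, $A$, $f$ or the starting data.

### 4.2. The value $\sigma=0$ is exceptional

**Proposition 4.1:** *Assume (H1). For every finite positive measure $\Lambda$ on $\Sigma$ and every $\epsilon>0$, the starting data for which $\Lambda\{\sigma=0\}<\epsilon$ form an open dense subset of $\mathcal D$.*

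**Proof:** (i) *Openness.* Each $y^i$ depends continuously on the data. By (4.5), the condition $\sigma(x)\ne0$ is open in the pair ($x$, data). Fatou's lemma then shows that $\Lambda\{\sigma\ne0\}$ is lower semicontinuous.

(ii) *At most one exceptional initial value.* Fix $x\in\Sigma$ and the sequence $g^k(x)$. Suppose that two solutions of the scalar recursion (2.5), with different initial values, both satisfy

$$|y^k|\le c_0k^{1-\alpha}\qquad\forall k\ge n_0.\tag{4.6}$$

Their difference $D_k$ never vanishes. Since $\psi'(y)=|y|^\nu/\ell$, for $k\ge n_0$ we have

$$|D_k|\le\Big(1+\frac{\alpha-1}{2(k+1)}\Big)|D_{k+1}|.$$

Thus $|D_k|\ge ck^{(1-\alpha)/2}$, which contradicts (4.6).

(iii) *Density.* Given $(p^0,y^1)$ and $0<\eta<1$, replace $y^1$ by

$$y_j^1=y^1+\eta\max(0,1-j|u|).$$

One $n_0$ serves for all these data. Since $\Sigma$ has zero area, $y_j^1\to y^1$ in $L^2$ as $j\to\infty$. By induction in (2.4), (2.5), we have $y_j^k\to y^k$ in $L^2$ and $g_j^k\to g^k$ uniformly, for each $k$.

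At $x\in\Sigma$, therefore, $y_j^k(x)$ tends to the solution of the scalar recursion with the *unperturbed* forcing and with initial value $y^1(x)+\eta$.

Let $E_\eta\subset\Sigma$ be the closed set where this solution satisfies (4.6). By (ii) these sets are pairwise disjoint, so $\Lambda(E_\eta)=0$ for arbitrarily small $\eta$. Fix such an $\eta$. For $x\notin E_\eta$, (4.5) gives $\sigma_j(x)\ne0$ for all large $j$. Hence $\Lambda\{\sigma_j=0\}\to0$. ∎

### 4.3. The leading term of $p^n-u$

**Theorem 4.2:** *Assume (H2), let $1\le q<\infty$, and put, for large $n$,*

$$\omega_n=\delta_n^\ell\,m(\delta_n)=(rn)^{-\frac{1+\ell}{1-\ell}}\Big(\frac{\log(rn)}{1-\ell}\Big)^\kappa.$$

*(a) For all starting data, $(p^n-u)/\omega_n$ is relatively compact in $L^q$. Every cluster point has the form $-C_\ell\,\mathcal G(\theta\Lambda)$, where $|\theta|\le1$ and $\theta=\sigma$ on $\{\sigma\ne0\}$.*

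*(b) If $\Lambda\{\sigma\ne0\}>0$, then $c\,\omega_n\le\|p^n-u\|_q\le C\omega_n$ for large $n$, with $c>0$ depending on the data. This condition holds on an open dense subset of $\mathcal D$.*

*(c) If $\Lambda\{\sigma=0\}=0$, then*

$$\frac{p^n-u}{\omega_n}\longrightarrow-C_\ell\,\big(A+\phi'(u)\big)^{-1}(\sigma\Lambda)\ne0\quad\text{in }L^q.\tag{4.7}$$

*This condition holds on a dense $G_\delta$ subset of $\mathcal D$.*

**Proof:** We may take $q$ as large as in Sec. 3.2.

(i) *Upper bound.* By (2.1), $\operatorname{meas}\{|u|\le L\delta_n\}\le CLm(\delta_n)$ for all $L\ge1$ and large $n$. A dyadic decomposition in $|u|/\delta_n$ shows that $\omega_n$ satisfies the assumptions of Proposition 3.1. It also gives

$$n^{1-\alpha}\int_{\Omega\setminus Z_n}\exp(-cn|u|^{1-\ell})\,dx\le\epsilon_L\omega_n,\qquad\lim_{L\to\infty}\epsilon_L=0.\tag{4.8}$$

In particular $\|e^n\|_q\le C\omega_n$.

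(ii) *Reduction to the layer.* Put $z_L^n=z^n\mathbf 1_{Z_n}$. By (4.2), $\|z_L^n\|_1=O(\omega_n)$ for fixed $L$.

Fix $L$, a finite $J\ge J_0$, and $k$. By (2.5) and Theorem 3.1, $z^{j+1}-z^j=O(j^{-\alpha})$ uniformly. On $Z_n$ we therefore have

$$R^{n-k}-z^n=O(n^{-\alpha})=o(\delta_n^\ell).$$

Outside $Z_n$ we use (3.9) and (4.8). Together these give

$$\limsup_n\ \omega_n^{-1}\|R^{n-k}-z_L^n\|_1\le C(\eta_J+\epsilon_L).$$

By (3.9), the quotient is also bounded uniformly for $k\le n/2$. We may thus apply dominated convergence to the sum in (3.10). Using $\sum S_k=T_J(1)^{-1}$ and then letting $J\to\infty$, we obtain

$$\limsup_n\ \omega_n^{-1}\|e^n+\mathcal Gz_L^n\|_q\le C\epsilon_L.\tag{4.9}$$

(iii) *The limit of the layer.* From any subsequence extract another along which $z_L^n/\omega_n$ converges weak-* as a measure on $\Omega$, for every integer $L$.

Put $I_L=\int_{-L}^LF_\ell$. Testing (4.2) with nonnegative $\chi\in C_c(\Omega)$ and using (2.2), we see that the limit is $\theta_L\Lambda$ with $|\theta_L|\le I_L$. On the open sets $\{\pm y^i>c_0i^{1-\alpha}\}$, $i\ge n_0$, (4.3) gives $\theta_L=\pm I_L$. By (4.5), $\theta_L=I_L\sigma$ wherever $\sigma\ne0$.

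Now let $L\to\infty$ along a subsequence for which $\theta_L$ converges weak-* in $L^\infty(\Lambda)$, and call the limit $C_\ell\theta$. Then (4.9) proves (a).

(iv) *Conclusion.* If $\Lambda\{\sigma\ne0\}>0$, the injectivity of $\mathcal G$ excludes the cluster point $0$. If $\Lambda\{\sigma=0\}=0$, there is only one cluster point. The assertions about $\mathcal D$ follow from Proposition 4.1 and Baire's theorem. ∎

In Example 2.1, the limit (4.7) is the single layer potential of $A+\phi'(u)$ with density $-C_\ell\,\sigma/|\nabla u|$ on the nodal curves.

### 4.4. Exact solution of the subproblems

ALG1 with exact inner solves is obtained by replacing $p^{n-1}$ by $p^n$ in (2.3). The coupled system has a unique solution, because its block relaxation map is a strict contraction of $L^2$. The starting datum is now $y^0:=f-\lambda^1\in C(\bar\Omega)$.

**Corollary 4.1:** *Theorems 3.1, 4.1, 4.2 and Proposition 4.1 hold for this algorithm, with $\mathcal D=C(\bar\Omega)$ and with the same constants in (4.4) and (4.7).*

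**Proof:** Equation (2.4) becomes $Ae^n+z^n=0$, and (2.5) holds for $n\ge0$ with $g^n=e^{n+1}$. Only the following points change.

Since $(e^{n+1},z^{n+1})\le0$, testing (2.5) with $z^{n+1}$ gives

$$\|z^{n+1}\|_2^2+c\|z^{n+1}\|_2^{2+\nu}\le\|z^n\|_2^2.$$

This replaces (3.5). The same calculation for two orbits shows that $y^n\mapsto y^{n+1}$ is nonexpansive in $L^2$. This supplies the continuity used in Proposition 4.1, where we now perturb $y^0$.

In Sec. 3.2 take $e^0=0$ and

$$T_J(\zeta)=I+rA^{-1}\sum_{j=1}^Jb^j\zeta^{j-1}.$$

Then $V_\zeta=rb/(1-b\zeta)$ has nonnegative real part, and $V_1=W$. Lemma 3.3 and (3.8) therefore remain valid. The maximum in (3.9) already includes $k=n$, so the other arguments apply unchanged. ∎

## 5. – A RESTARTED ALGORITHM

### 5.1. Description of the algorithm

The slow layer is stored in the multiplier, while by (3.11) the error of $p^n$ is much smaller than $\delta_n$. This suggests rebuilding the multiplier from $p^n$. One of the initializations in CHAN-GLOWINSKI [1, Sec. 6.2.2] is

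$$\lambda^1=f-\phi(p^0).\tag{5.1}$$

We propose to use it repeatedly. After every $K$ steps of ALG2, keep $p^n$ and replace $\lambda^{n+1}$ by $f-\phi(p^n)$. This requires no additional linear solve.

### 5.2. Convergence results

**Theorem 5.1:** *Assume (H1) and let $B>0$. There is a sequence $\vartheta_n\to0$ such that ALG2, started with (5.1) and $\|p^0-u\|_\infty\le B$, satisfies*

$$\|p^n-u\|_\infty\le\vartheta_n\|p^0-u\|_\infty.\tag{5.2}$$

*Consequently, for every $\vartheta\in(0,1)$ there is $K_0$, depending on $B$, $\vartheta$, $r$ and the problem, such that the algorithm restarted with any period $K\ge K_0$ satisfies*

$$\|p^{jK}-u\|_\infty\le\vartheta^{\,j}\|p^0-u\|_\infty\qquad\forall j\ge0.$$

**Proof:** (i) Condition (5.1) gives $u^1=p^0$. Hence $|z^1|\le CW|e^0|$ by (3.1).

Take $J=\infty$ in Sec. 3.2. Iterating (3.3) down to the index $1$ gives

$$|R^n|\le\big(C\bar b^{\,n-1}W+2rb^n\big)|e^0|+r\sum_{j=1}^{n-1}|B_{n,j}-b^j|\,|g^{n-j}|.$$

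The coefficient of $|e^0|$ tends to zero in $L^s$, since $\bar b<1$ almost everywhere. Each $\|B_{n,j}-b^j\|_s$ tends to zero uniformly in the data, and is at most $\|\bar b^{\,j}\|_s$, which is summable. With $P_n=\max_{0\le k\le n}\|e^k\|_q$, we obtain

$$\|R^n\|_t\le\epsilon_nP_{n-1},\qquad\epsilon_n\to0,\tag{5.3}$$

where $\epsilon_n$ is independent of $p^0$ in the given ball.

(ii) By (3.8),

$$P_n\le C_*\max\Big(P_0,\ \max_{1\le k\le n}\epsilon_kP_{k-1}\Big).$$

Choose $n_1$ with $C_*\epsilon_k\le1/2$ for $k>n_1$. Finitely many applications of this inequality give $P_{n_1}\le CP_0$. For $n>n_1$ it gives $P_n\le\max(CP_0,P_n/2)$, so $P_n\le CP_0$ for all $n$.

By (5.3), $\|H^n\|_q\le o(1)P_0$. Since the $S_k$ are summable, (3.8) gives $\|e^n\|_q\le o(1)P_0$.

(iii) From (2.4) and the definition of $R^n$,

$$\|e^n\|_\infty\le C\Big(\|R^n\|_t+\|e^n\|_q+\|e^{n-1}\|_q+\sum_{j\ge1}\|b^j\|_s\|g^{n-j}\|_q\Big)\le o(1)P_0.$$

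This proves (5.2). If $\vartheta_K\le\vartheta$, each restart begins in the original ball, so the estimate can be iterated. ∎

### 5.3. Further remarks

**Remark 5.1 (explicit slow starting data):** Take $p^0=u+\epsilon$ with (5.1), and do not restart. Under (H1), $\sigma\equiv1$ for all sufficiently small $\epsilon>0$. Under (H2), formula (4.7) therefore applies to these data, however close they are to the solution.

To see this, note that a nonzero solution of $y^{k+1}+r\psi(y^{k+1})=y^k$ satisfies

$$|y^{k+1}|^{-\nu}-|y^k|^{-\nu}\le\nu r.\tag{5.4}$$

On $\Sigma$ we have $y^1=\epsilon^\ell$. Let $i=\lceil\epsilon^{\ell-1}/(\nu r)\rceil$. The scalar step is nonexpansive, so by (5.2) the forcing changes $y^i$ by at most

$$r\sum_{1\le k<i}\|g^k\|_\infty=o(i\epsilon)=o(\epsilon^\ell).$$

Thus (5.4) gives $i^{\alpha-1}y^i\ge(2\nu r)^{-1/\nu}-o(1)>c_0$, and (4.5) applies.

**Remark 5.2:** Hypothesis (H1) cannot simply be omitted from Theorem 5.1. Take $f=0$, so that $u=0$, and start from $p^0=\epsilon$ with (5.1). Dividing (2.4), (2.5) by $\epsilon^\ell$ and letting $\epsilon\to0$ gives

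$$\epsilon^{-\ell}p^K\to-\big[(r+A)^{-1}A\big]^{K-1}(r+A)^{-1}1\ne0.$$

No fixed $K$ then gives a contraction.

## 6. – APPLICATION TO THE TEST PROBLEM

### 6.1. The test problem

The example of CHAN-GLOWINSKI [1] has $\Omega=(0,1)^2$, $A=-\Delta$ and

$$u=\sin2\pi x_1\,\sin2\pi x_2.$$

Its nodal lines cross at $x_*=(\frac12,\frac12)$.

We have $|u|\ge16\,d(x_1)d(x_2)$, where $d$ is the distance to $\frac12\mathbb Z$. This gives (2.1) with $\kappa=1$. Compact subsets of $\Omega\setminus\{x_*\}$ contribute $O(\delta)$ to the integral in (2.2).

Near $x_*$ use the coordinates $X_i=\sin2\pi x_i$, whose Jacobian at $x_*$ is $4\pi^2$. For fixed small $\eta$,

$$\int_{|X_1|,|X_2|<\eta}F(X_1X_2/\delta)\,dX=2\delta|\log\delta|\int F+O(\delta).$$

Thus (H2) holds, with $\Lambda$ the point mass of weight $1/(2\pi^2)$ at $x_*$. Theorem 4.2 gives the following.

**Corollary 6.1:** *Let $G$ be the Green function of $-\Delta+\ell|u|^{\ell-1}$ with pole $x_*$. For an open dense set of starting data, $\sigma(x_*)=\pm1$ and*

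$$p^n-u=-\frac{\sigma(x_*)\,C_\ell}{2\pi^2(1-\ell)}\;\frac{\log n}{(rn)^{(1+\ell)/(1-\ell)}}\;\big(G+o(1)\big)$$

*in every $L^q$, $q<\infty$.*

For the value $\ell=0.1$ used in the original experiments, the order is $n^{-11/9}\log n$.

### 6.2. Comments

The start $p^0=0$, with $\lambda^1=0$ or $f$, is exceptional. All its iterates are odd about $x_1=\frac12$, whereas $G$ is even. By Theorem 4.2(a) the leading term vanishes, and $p^n-u=o(\omega_n)$.

For the start $p^0=10$ with (5.1), we have $y^2+r\psi(y^2)=10^\ell-10r$ on $\Gamma$, and $g^n=0$ there for $n\ge2$. Unless $r=10^{\ell-1}$, (5.4) shows that $\sigma\ne0$ on $\Gamma$. Hence $\|u^n-u\|_\infty$ has exact order $n^{-1/(1-\ell)}$. We have not determined $\sigma(x_*)$ for this particular start.

These results reach the discrete algorithm through (2.6), where $h\to0$ before $n\to\infty$. They do not give a quantitative description of the original $17\times17$ computations, nor of infinitely many restarts on a fixed mesh.

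### 6.3. Conclusion

For the undiscretized plane problem (1.1), with multiplier step $r$, we have proved the following.

(i) Under (H1), the maximum error of $u^n$ generically has order $n^{-1/(1-\ell)}$, and errors of this order occur only near the zeros of $u$.

(ii) Under (H2), the error of $p^n$ generically has order $n^{-(1+\ell)/(1-\ell)}(\log n)^\kappa$, with the leading term (4.7). Solving the subproblems exactly changes neither law.

(iii) Under (H1), resetting the multiplier of ALG2 with a sufficiently long fixed period gives linear convergence in the maximum norm.
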